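# The Exchange Rate between Accuracy and Diversity in Multiview Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for late fusion, such as the multiview C-bound, weigh the accuracy of single views, which requires labels, against the diversity of pairs of views, which does not. We determine how much information of each kind is needed to combine the views correctly. Assume that some weighted majority vote has margin $\gamma$. A learner that knows the joint law of the label with any $j$ views, and the unlabeled joint law of any $k\ge j$ views, has minimax risk
$$\frac{1}{2+\Theta(jk\gamma)\,e^{\Theta(\sqrt{jk\gamma}+k\gamma)}}.$$
Fusion thus becomes possible when the *product* $jk$ reaches order $1/\gamma$. The lower bound holds for all predictors. The upper bound is attained by a criterion that extends "Gibbs risk minus half the disagreement". We then prove the same threshold for semi-supervised learning from finite samples, with $j$ and $k$ replaced by explicit effective orders.

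## 1 Introduction

When data come from several sources, a common practice is to build voters on each view and merge them by a weighted vote. Goyal, Morvant, Germain and Amini (2016) asked for a principled criterion for choosing the weights. Their PAC-Bayesian analysis points to a trade-off between the accuracy of the voters and their pairwise disagreement. They also observed that disagreement can be estimated without labels, and proposed the semi-supervised setting as future work.

A valid risk bound need not lead to a good vote, even when a perfect vote exists. Our goal is to find out when accuracy and diversity carry enough information to produce one. We cover all criteria at once by fixing only their *orders*: labeled statistics may involve $j$ views at a time, and unlabeled statistics $k$ views. The Gibbs risk has orders $(1,1)$. The C-bound has orders $(1,2)$.

We prove that a vote of margin $\gamma$ can be exploited exactly when
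$$jk\gtrsim 1/\gamma .$$
Dividing the number of views seen with a label by some factor costs the same factor in the number seen without it. In particular, the worst-case advantage over guessing of any criterion of bounded order is within a constant factor of that of the best single voter. Single-view accuracies nevertheless suffice if diversity is measured to order $1/\gamma$. We also determine the threshold as a function of the labeled and unlabeled sample sizes.

Section 2 proves two results about polynomials in the margin. Section 3 uses them to establish the multiview theorems and then specializes these. Section 4 compares our results with earlier work, and Section 5 concludes. The classical tools we use are stated in the Appendix.

## 2 Polynomials in a Single Margin

### 2.1 Notations and Setting

The letters $c,C$ denote positive universal constants that may change from line to line. We write $p_r$ for the coefficient of $t^r$ in a polynomial $p$, and $p^{\rm ev},p^{\rm od}$ for its even and odd parts. The Chebyshev polynomial of degree $n$ is $T_n$.

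The margin of a vote $f$ on an example $(\mathbf x,y)$, with $y=\pm1$, is $yf(\mathbf x)$. Only its odd powers involve the label. For integers $1\le j\le k$ we therefore consider
$$\mathcal P_{j,k}=\{p:\ \deg p^{\rm od}\le j,\ \deg p^{\rm ev}\le k\},\qquad \omega_{j,k}(t)=\sqrt{jkt}+kt .$$
We also use $\omega_{j,k}$ for real $j,k$. In this section $\omega=\omega_{j,k}$.

### 2.2 A Markov-Type Inequality

The first lemma says that polynomials in $\mathcal P_{j,k}$ cannot resolve the sign of a margin at scales below $1/(jk)$.

**Lemma 1.** *Let $0<\delta\le1/4$, and let $p\in\mathcal P_{j,k}$ satisfy $|p|\le1$ on $[\delta,1]$. For every odd $r$,*
$$|p_r|\le Ce^{C\omega(\delta)}\,\frac{(6jk)^r}{(r!)^2}.$$

*Proof.* Let $S=\max_{[0,1]}|p|$. We bound the odd coefficients in terms of $S$, and then bound $S$.

*Step 1: removing the even part.* Put
$$\psi(\theta)=\sum_{|l|\le k}\Big(1-\frac{|l|}{k+1}\Big)\cos\big((4k+2l)\theta\big).$$
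This is $\cos(4k\theta)$ times a Fejér kernel, so $\int_0^{\pi/2}|\psi|\le\pi/2$. Its frequencies are even and lie in $[2k,6k]$. Hence $\psi$ is orthogonal on $[0,\pi/2]$ to every even polynomial in $\sin\theta$ of degree at most $k$. It follows that
$$F(s):=\int_0^{\pi/2}p(s\sin\theta)\psi(\theta)\,d\theta=\sum_{r\text{ odd}}p_r\mu_rs^r,\qquad \mu_r=\int_0^{\pi/2}\sin^r\!\theta\;\psi(\theta)\,d\theta .$$
For odd $r$ and even $n$, two integrations by parts and induction on $r$ give
$$\int_0^{\pi/2}\sin^r\!\theta\,\cos(n\theta)\,d\theta=\frac{r!}{(1^2-n^2)(3^2-n^2)\cdots(r^2-n^2)} .$$
For fixed $r\le j$, these integrals have the same sign for all $n\in[2k,6k]$. The weights in $\psi$ sum to $k+1$, so $|\mu_r|\ge r!/(6(6k)^r)$.

The polynomial $F$ has degree at most $j$ and is bounded by $\pi S/2$ on $[0,1]$. Being odd, it obeys the same bound on $[-1,1]$. V. Markov's inequality (A1) gives
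$$|p_r|\le 10\,S\,(6jk)^r/(r!)^2\qquad(r\text{ odd}).\tag{1}$$

*Step 2: growth in the complex plane.* Since $\sum_r x^r/(r!)^2\le e^{2\sqrt x}$, inequality (1) yields $|p^{\rm od}(z)|\le10Se^{5\sqrt{jk|z|}}$. Evaluating $p^{\rm ev}=p-p^{\rm od}$ at $|\sin\theta|$ gives
$$|p^{\rm ev}(\sin\theta)|\le11Se^{5\sqrt{jk|\theta|}}\qquad(\theta\in\mathbb R).$$
On the upper half-plane consider
$$p^{\rm ev}(\sin\theta)\,e^{ik\theta}\exp\big(-8\sqrt{-ijk\theta}\big),$$
with the principal square root. The first two factors form a polynomial in $e^{i\theta}$, and $\operatorname{Re}\sqrt{-ijk\theta}\ge\sqrt{jk|\theta|/2}$. This function is therefore bounded and analytic, with modulus at most $11S$ on the real axis. By (A3) the same bound holds on the half-plane.

Evenness of $p^{\rm ev}(\sin\theta)$ covers the lower half-plane. Every $z$ with $|z|\le1$ equals $\sin\theta$ for some $|\theta|\le\pi|z|/2$. Thus
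$$|p(z)|\le CSe^{C\omega(|z|)}\qquad(|z|\le1).$$

*Step 3: bounding $S$.* If $S>1$, the maximum is attained on $[0,\delta]$. The two-constants theorem (A3) on the disc of radius $4\delta$ gives $S\le(CSe^{C\omega(4\delta)})^{1-\alpha}$ for a universal $\alpha\in(0,1)$. Hence $S\le Ce^{C\omega(\delta)}$, and (1) concludes the proof. ∎

### 2.3 An Extremal Weight

The second lemma shows that the scale $1/(jk)$ is attained. Its polynomial will be used to weight examples according to their margin.

**Lemma 2.** *Let $0<\delta\le1/4$. There is a polynomial $w$ with $t\,w(t)\in\mathcal P_{j,k}$ such that, with $W=w(0)$:*

- *(a) $0\le w\le W$ on $[0,1]$, and $t\,w(t)\le1$ on $[\delta,1]$;*
- *(b) the even coefficients of $w$ are nonnegative, so $w^{\rm ev}\ge W$ on $\mathbb R$ and $w\ge W$ on $[-1,0]$;*
- *(c) $W\ge\max\{1,\ c\,jk\,e^{c\,\omega(\delta)}\}$.*

*Proof.* The allowed exponents are the even integers in $[0,j-1]$ and the odd integers in $[1,k-1]$. Let $n+1$ be their number. Among polynomials with these exponents, choose $w$ to
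$$\text{maximize } w(0)\quad\text{subject to}\quad 0\le w(t)\le1/t\ \text{ on }[\delta,1].\tag{2}$$
The feasible set is compact and contains the constant $1$, so $W\ge1$. If $k=1$, then $w=1$ and all claims hold. Assume $k\ge2$.

*Shape of $w$.* We claim that $w$ touches its two constraints alternately at $n+1$ points $t_0<\dots<t_n$. Otherwise, some $s\le n-1$ points separate the contact set into alternating groups. Take a nonzero combination $q$ of $s+1$ allowed nonconstant monomials that vanishes at these points. By Descartes' rule (A2), they are its only positive zeros and are simple. Up to a change of sign, $q$ is positive at lower contacts and negative at upper contacts. This remains true after adding a small positive constant to $q$. Adding a small multiple of the result to $w$ preserves feasibility and increases $w(0)$, a contradiction.

So $w-\frac12$ has $n$ zeros in $(t_0,t_n)$. By (A2) it has no other positive zero, and its $n+1$ coefficients alternate in sign, starting with a positive one. The allowed exponents are consecutive up to the largest even one. Hence all allowed even coefficients are positive.

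The derivative $w'$ has at most $n-1$ positive zeros, and Rolle's theorem places all of them between zeros of $w-\frac12$. Thus $w$ decreases on $[0,t_0]$ and exceeds $\frac12$ there. In particular $t_0$ is an upper contact, and $w(t)\le1/t\le1/t_0\le W$ on $[t_0,1]$. This proves (a). For $t\in[0,1]$ we then have $w(-t)=2w^{\rm ev}(t)-w(t)\ge W$, which completes (b).

*Size of $W$.* For an integer $l\ge1$ and $\alpha\in(0,1]$, let $N=\lfloor(l-1)/12\rfloor$ and
$$b_{l,\alpha}(s)=\Big(\frac{T_{2N+1}(s)}{(2N+1)s}\Big)^4\Big(\frac{T_N(1+\alpha^2-s^2)}{T_N(1+\alpha^2)}\Big)^2 .$$
This is an even polynomial of degree less than $l$, equal to $1$ at $0$. On $[0,1]$,
$$0\le b_{l,\alpha}(s)\le\min\{1,(12/(ls))^4\}.$$
Since $T_N(1+\alpha^2)\ge\cosh(N\alpha)$, this bound improves by a factor $Ce^{-cl\alpha}$ on $[\alpha,1]$. Bernstein's inequality (A1) gives $\int_0^1b_{l,\alpha}\ge c/l$.

For $\alpha,\beta\in(0,1]$, let $d=b_{k-1,\beta}/\int_0^1b_{k-1,\beta}$ and form the multiplicative convolution
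$$H(t)=\int_t^1b_{j,\alpha}(t/s)\,d(s)\,ds .$$
For even $r$ and $l$,
$$\int_t^1(t/s)^rs^l\,ds=\frac{t^r-t^{l+1}}{l+1-r}.$$
So $H$ is a polynomial with allowed exponents, $H(0)=1$, and $H\ge0$ on $[0,1]$.

Let $\delta\le t\le s\le1$. We choose $\alpha,\beta$ as follows.

- If $\delta\le j/k$, take $\alpha=\sqrt{k\delta/j}$ and $\beta=\sqrt{j\delta/k}$. Then $t/s\ge\alpha$ or $s\ge\beta$, and $j\alpha=k\beta\ge\omega(\delta)/2$.
- If $\delta>j/k$, take $\alpha=1$ and $\beta=\delta$. Then $s\ge\beta$ and $k\beta\ge\omega(\delta)/2$.

In both cases one factor of the integrand gains $Ce^{-c\omega(\delta)}$. Therefore
$$H(t)\le Ce^{-c\omega(\delta)}\int_0^1\frac{s}{jt}\;k\min\{1,(ks)^{-4}\}\,ds\le\frac{Ce^{-c\omega(\delta)}}{jk\,t}.$$
Rescaling $H$ gives a feasible point of (2) that proves (c). ∎

## 3 The Multiview Accuracy–Diversity Trade-off

### 3.1 Notations and Setting

We use the hierarchy of Goyal et al. (2016). An example $(\mathbf x,y)\sim\mathcal D$ has views $\mathbf x=(x^1,\dots,x^V)$, with $V\ge2$, and a label $y\in\{-1,+1\}$. View $v$ has a finite set $\mathcal H_v$ of voters with values in $\{-1,+1\}$.

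A *hierarchy* $\mathbf Q$ consists of a hyper-posterior $\rho$ over the views and a posterior $Q_v$ on each $\mathcal H_v$. We identify it with a distribution on pairs $(v,h)$. Its vote, margin and majority vote are
$$f_{\mathbf Q}(\mathbf x)=\mathbb E_{v\sim\rho}\mathbb E_{h\sim Q_v}h(x^v),\qquad M_{\mathbf Q}=yf_{\mathbf Q}(\mathbf x),\qquad B_{\mathbf Q}=\operatorname{sign}f_{\mathbf Q}.$$
Relative to a prior hierarchy $\mathbf P=(\pi,(P_v)_v)$, its complexity is
$$\mathrm{KL}(\mathbf Q\|\mathbf P)=\mathrm{KL}(\rho\|\pi)+\mathbb E_{v\sim\rho}\mathrm{KL}(Q_v\|P_v).$$
We say that $\mathcal D$ *has margin $\gamma$* if some $\mathbf Q^*$ satisfies $M_{\mathbf Q^*}\ge\gamma$ almost surely. Throughout, $0<\gamma\le1/32$ and $1\le j\le k\le V$.

We study two kinds of access to $\mathcal D$.

- **Exact profile.** The learner receives the law of $(y,(x^v)_{v\in I})$ for every $|I|\le j$, and the law of $(x^v)_{v\in I}$ for every $|I|\le k$.
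- **Samples.** There are $m$ labeled and $u\ge m$ unlabeled independent examples. The learner adaptively reads at most $j$ views of each labeled example and at most $k$ views of each unlabeled one.

The learner may output any randomized predictor, and this predictor sees all views at test time. Its risk is its probability of error.

### 3.2 Indistinguishable Distributions

Our hard distributions have two blocks of views. One block always votes correctly, and the learner cannot tell which. We start with a way to make margins hold surely.

**Lemma 3.** *Let $N\ge Ck/\gamma^2$ and $|a|\le1/2$. There is a law $\nu_a$ on $\{-1,+1\}^N$ under which any $k$ coordinates are independent with mean $a$, and the average of all coordinates is always within $\gamma$ of $a$.*

*Proof.* Work under the product law with mean $a$, and let $A$ be the event that the average is within $\gamma$ of $a$. Suppose no law on $A$ matches all moments of degree at most $k$. By separation, some polynomial $q$ of degree at most $k$ has mean zero and is negative on $A$. Cauchy–Schwarz and Hoeffding's inequality give
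$$\|q\|_1=2\,\mathbb E\max(q,0)\le2\sqrt2\,e^{-N\gamma^2/4}\|q\|_2 .$$
This contradicts $\|q\|_2\le C^k\|q\|_1$ from (A4). ∎

Fix $N=\lceil Ck/\gamma^2\rceil$. For $a>0$, take $\nu_{-a}$ to be the image of $\nu_a$ under negation. For a finitely supported law $\mu$ on $[-\frac12,\frac12]^2$, define $\mathcal D_\mu$ as follows. Draw $\theta=(a,b)\sim\mu$, then $\mathbf z\sim\nu_a\otimes\nu_b$, then an independent uniform label $y$, and set $\mathbf x=y\mathbf z$. There are $V=2N$ one-bit views, and the only voter of a view is its bit.

If $a\ge2\gamma$ almost surely, the uniform vote on the first block has margin $\gamma$. The same holds for $b$ and the second block. Either vote has complexity $\ln2$ under the uniform prior.

Let $\mathsf L_\theta$ be the law of $2j$ independent signs, half with mean $a$ and half with mean $b$. Let $\mathsf U_\theta$ be the analogous law of $2k$ signs, all multiplied by one further uniform sign. Note that $\mathsf U_\theta=\mathsf U_{-\theta}$. A *test* is a polynomial
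$$p(\theta)=p_0+\mathbb E_{\mathsf L_\theta}\varphi+\mathbb E_{\mathsf U_\theta}\chi$$
with $|\varphi|\le2m$, $|\chi|\le2u$, and $|p|\le1$ on $G=[2\gamma,\frac12]^2$. In the exact-profile model we drop the bounds on $\varphi$ and $\chi$.

A *ray* of $p$ is a polynomial $g(t)=p(t,\lambda t)$ with $\lambda\in[\frac12,1]$. Every ray satisfies
$$g\in\mathcal P_{2j,2k},\qquad |g|\le1\ \text{ on }[4\gamma,\tfrac12].\tag{3}$$

**Lemma 4.** *Suppose $|g_r|\le\beta_r$ for every odd $r$ and every ray of every test. Let $\Lambda=2\sum_{r\text{ odd}}(28\gamma)^r\beta_r$. Then every learner has expected risk at least $1/(2+2\Lambda)$ on some $\mathcal D_\mu$ of margin $\gamma$.*

*Proof.* Let $\theta_\pm=\pm(2\gamma,-2\gamma)$. For a test $p$, the coefficient $g_r$ is a polynomial of degree at most $r$ in $\lambda$. It is bounded by $\beta_r$ on $[\frac12,1]$, so by (A1) it is bounded by $14^r\beta_r$ at $\lambda=-1$. Hence
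$$|p(\theta_+)-p(\theta_-)|\le\Lambda .$$
By the Hahn–Banach theorem, there are a signed measure $\sigma$ on $G$ and vectors $\xi,\zeta$ such that, for all $(p_0,\varphi,\chi)$,
$$p(\theta_+)-p(\theta_-)=\int p\,d\sigma+\langle\varphi,\xi\rangle+\langle\chi,\zeta\rangle,\qquad \|\sigma\|+2m\|\xi\|_1+2u\|\zeta\|_1\le\Lambda .$$
In the exact-profile model the terms with $\xi,\zeta$ are absent.

Constant $p$ shows that $\sigma(G)=0$. Adding a common atom if needed, write $\sigma=\sigma_+-\sigma_-$ with nonnegative measures on $G$ of mass $\Lambda/2$ each. By Carathéodory's theorem we may take them finitely supported without changing their moments up to degree $2k$. Set
$$\mu_\pm=\frac{\delta_{\theta_\pm}+\sigma_\mp}{1+\Lambda/2},$$
where $\delta_\theta$ is the point mass at $\theta$. The first block has margin $\gamma$ under $\mathcal D_{\mu_+}$, and the second under $\mathcal D_{\mu_-}$.

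In the exact-profile model the two profiles coincide. In the sample model, the law of the learner's observations depends only on $k$-wise marginals. We may thus treat the coordinates of $\mathbf z$ as independent given $\theta$. They are then exchangeable within each block, so the reads on one example can be simulated from one draw of the mixture of $\mathsf L_\theta$ or of $\mathsf U_\theta$. In both models, the total variation distance between the two laws of the observations is at most
$$\tau=\frac{\Lambda}{2(2+\Lambda)},$$
because $\frac12(m\|\xi\|_1+u\|\zeta\|_1)/(1+\Lambda/2)\le\tau$.

The components $\theta_+$ and $\theta_-$ differ exactly by a flip of the label. The risks of any predictor on them therefore sum to $1$. One of the two expected risks is then at least $(1-\tau)/(2+\Lambda)\ge1/(2+2\Lambda)$. ∎

### 3.3 The Product Law

**Theorem 1.** *Let $\omega=\omega_{j,k}(\gamma)$. In the exact-profile model:*

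*(i) There is a problem with $O(k/\gamma^2)$ views in which every learner has, on some distribution of margin $\gamma$, expected risk at least*
$$\frac1{2+C\,jk\gamma\,e^{C\omega}} .$$

*(ii) Let $w$ be given by Lemma 2 with $\delta=\gamma$, and let $\ell(t)=-\int_0^tw$. The criterion $\mathbb E\,\ell(M_{\mathbf Q})$ depends only on the profile. For any $V$, any voter sets and any $\mathcal D$ of margin $\gamma$, each minimizer $\mathbf Q$ yields a randomized vote of risk at most*
$$\frac1{2+c\,jk\gamma\,e^{c\omega}} .$$
*The majority vote $B_{\mathbf Q}$ satisfies twice this bound.*

*Proof.* (i) By (3), Lemma 1 applies to $g(t/2)$ with $\delta=8\gamma$. We may therefore take $\beta_r=Ce^{C\omega}(Cjk)^r/(r!)^2$ in Lemma 4. Since $\sum_{r\ge1}x^r/(r!)^2\le xe^{2\sqrt x}$, we get $\Lambda\le Cjk\gamma\,e^{C\omega}$.

(ii) We have $\ell\in\mathcal P_{j,k}$. The moment $\mathbb E M_{\mathbf Q}^r$ is an average over $r$ voters drawn from $\mathbf Q$, and it involves $y$ only for odd $r$. So the profile determines the criterion.

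Let $\mathbf Q$ be a minimizer, and write $f=f_{\mathbf Q}$ and $M=M_{\mathbf Q}$. Differentiating along the segment from $\mathbf Q$ to $\mathbf Q^*$ gives $\mathbb E[w(M)(M_{\mathbf Q^*}-M)]\le0$. Since $w\ge0$ on $[-1,1]$ and $M_{\mathbf Q^*}\ge\gamma$,
$$\mathbb E\,q(M)\le1,\qquad\text{where }q(t)=1+(\gamma-t)w(t).$$
By Lemma 2, $q\ge0$ on $[-1,1]$ and $q\ge1+\gamma W$ on $[-1,0]$. Hence $B_{\mathbf Q}$ has risk at most $1/(1+\gamma W)$.

Moreover, for $t\in[0,1]$,
$$q(t)+q(-t)=2+2\gamma\,w^{\rm ev}(t)+t\big(w(-t)-w(t)\big)\ge2+2\gamma W .$$
Let the randomized vote predict $+1$ with probability $q(-f)/(q(f)+q(-f))$. It errs with probability $q(M)/(q(M)+q(-M))$, so its risk is at most $1/(2+2\gamma W)$. Lemma 2(c) concludes the proof. ∎

The theorem also holds if orders count voters instead of views, and then two views suffice. Indeed, (ii) uses only joint laws of voters, and in (i) each block can be regarded as one view.

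### 3.4 A Semi-Supervised Theorem as an Expected Risk Bound

Statistics of high order are hard to estimate, so finite samples lower the orders that can be used. For $u\ge m\ge3k^2$, define
$$L=\min\{k,\ln m\},\qquad L'=\min\{k,\ln u\},\qquad Z=\frac{kL'}{jL}\ge1,$$
and the *effective orders*
$$j_*=\min\Big\{j,\ \frac{L}{\ln(eZ)}\Big\},\qquad k_*=\sqrt{kL'} .$$
We have $1\le j_*\le L\le L'\le k_*\le k$. If $\ln m\ge k$, then $(j_*,k_*)=(j,k)$.

**Theorem 2.** *Let $u\ge m\ge3k^2$ and $\omega=\omega_{j_*,k_*}(\gamma)$. In the sample model:*

*(i) There is a problem with $O(k/\gamma^2)$ views in which every learner has expected risk at least*
$$\max\Big\{\frac1{2+C\,j_*k_*\gamma\,e^{C\omega}},\ \frac1{8m}\Big\}$$
*on some distribution for which a hierarchy of complexity $\ln2$ has margin $\gamma$.*

*(ii) Let $K\ge1$ and $m\ge(VK)^C$. There is a learner that outputs a hierarchy $\mathbf Q$ with the following guarantee. If some $\mathbf Q^*$ with $\mathrm{KL}(\mathbf Q^*\|\mathbf P)\le K$ has margin $\gamma$, the expected risk of $B_{\mathbf Q}$ is at most*
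$$C\big(e^{-c\omega}+m^{-c}\big).$$

*Proof of (i).* First take
$$\mu_\pm=\tfrac1{2m}\delta_{\theta_\pm}+\big(1-\tfrac1{2m}\big)\delta_{(1/2,1/2)} .$$
The unlabeled laws coincide, and the labeled samples are within total variation $1/2$. The last step of the proof of Lemma 4 gives the bound $1/(8m)$.

If $\ln m\ge k$, the other bound follows from Theorem 1(i). So assume $L=\ln m$, and put
$$R=\frac{L'}{2k_*},\qquad R_0=\frac L{2k_*},\qquad\text{so that } R_0\le R\le\tfrac12 .$$
If $\gamma>R_0/32$, then $k_*\gamma>(\ln m)/64$, and the bound $1/(8m)$ is the stronger one for large $C$. Assume therefore that $\gamma\le R_0/32$. We show that on $[0,R_0]$ every ray is close to a polynomial of much lower orders.

For complex $z$ we have $(|1+z|+|1-z|)/2\le e^{|z|^2/2}$. Also, every test has $|p_0|\le5u$. Each ray $g$ thus satisfies
$$|g^{\rm od}|\le2m\text{ on }[-1,1],\qquad|g^{\rm od}(z)|\le2m\,e^{j|z|^2},\qquad|g^{\rm ev}(z)|\le9u\,e^{k|z|^2}.$$

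*Even part.* There is an even polynomial $\tilde g$ of degree at most $CL'$ within $1$ of $g^{\rm ev}$ on $|z|\le2R$. If $L'=k$, take $g^{\rm ev}$ itself. Otherwise $|g^{\rm ev}|\le9u^5$ on $|z|=4R$, and a Taylor polynomial works by Cauchy's estimates.

By (3), $|\tilde g|\le2m+2$ on $[4\gamma,R]$. Apply the Bernstein–Walsh inequality (A1) in the variable $z^2$, on the interval $[16\gamma^2,R^2]$. For $|z|\le2R_0$ this gives
$$|g^{\rm ev}(z)|\le1+(2m+2)\,e^{CL'R_0/R}\le m^C .$$
By Cauchy's estimates, the sum of $|g_r|R_0^r$ over even $r>k':=\lceil CL\rceil$ is at most $1$.

*Odd part.* On $|z|=2\sqrt{L/j}=4\sqrt Z\,R_0$ we have $|g^{\rm od}|\le2m^5$. For odd $r$ it follows that
$$|g_r|R_0^r\le2m^5\,2^{-r}(eZ)^{-r/2}.$$
Odd coefficients vanish beyond degree $2j$. So $|g_r|\le(2R_0)^{-r}$ for all odd $r>j':=\lceil12j_*\rceil$. Enlarging $C$ if needed, $j'\le k'$.

*Conclusion.* Deleting these two tails from $g(R_0t)$ leaves an element of $\mathcal P_{j',k'}$ bounded by $3$ on $[4\gamma/R_0,1]$. We have $j'\le13j_*$ and $k'/R_0\le Ck_*$. Lemma 1 gives
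$$|g_r|\le Ce^{C\omega}(Cj_*k_*)^r/(r!)^2\qquad(r\le j',\ r\text{ odd}).$$
The odd $r>j'$ contribute at most $C\gamma/R_0\le Ck_*\gamma$ to $\Lambda$. Hence $\Lambda\le Cj_*k_*\gamma\,e^{C\omega}$, and Lemma 4 applies. ∎

*Proof of (ii).* We build a weight whose even part can be estimated on labeled examples and whose odd part can be estimated on unlabeled ones. We then run exponential weights.

Fix a small universal $\eta>0$. In Steps 1 to 3, the constants $C$ do not depend on $\eta$. The exponent in $m\ge(VK)^C$ is chosen last, so that $k$ and all the constants we need are at most $m^\eta$. Decreasing $\gamma$ if necessary, we may assume $\omega\le\eta\ln m$. This reduction accounts for the term $m^{-c}$.

*Step 1: a rescaled weight.* Set
$$j'=\lceil\eta j_*\rceil,\quad k'=\lceil\eta L'\rceil,\quad R=\min\Big\{1,32\sqrt{\tfrac{\ln u}k}\Big\},\quad R'=\min\Big\{1,32\sqrt{\tfrac{\ln m}j}\Big\}.$$
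Then $\eta j_*\le j'\le2j_*$ and $\eta k_*/32\le k'/R\le2k_*$. Also $\gamma/R\le1/4$. This is clear if $R=1$, and otherwise $\gamma/R\le k_*\gamma/\ln u\le\eta$.

Let $\tilde w$ be given by Lemma 2 for $(j',k',\gamma/R)$. Put $w_0(t)=\tilde w(t/R)/R$ and $W=w_0(0)\ge1$. Write $E$ and $O$ for the even and odd parts of $w_0$. Then $E\ge W$ everywhere, $w_0\ge W$ on $[-R,0]$, $w_0\ge0$ on $[0,R]$, and $t\,w_0(t)\le1$ on $[\gamma,R]$. For a constant $c$ depending only on $\eta$,
$$\gamma W\ge c\,j_*k_*\gamma\,e^{c\omega}.\tag{4}$$

We have $\deg E\le\eta j_*$ and $\deg w_0\le\eta L'$. Lemma 1, applied to $t\,\tilde w(t)$, gives
$$E_r\le m^{C\eta}(Cj_*k_*)^r/(r!)^2.\tag{5}$$
Since $|t\,\tilde w(t)|\le1$ on $[\frac12,1]$, (A1) and Cauchy's estimates also give
$$\sum_r|(w_0)_r|\,R^r\le C^{k'}/R\le u^{C\eta}.\tag{6}$$

*Step 2: unbiased estimates.* Suppose we have $n$ independent signs with mean $t$, and a polynomial $p$ of degree $d\le n$. If $d\ge1$, form $d$ batches of $\lfloor n/d\rfloor$ signs, and estimate $t^r$ by the product of the first $r$ batch means. This gives an unbiased estimate $\hat p$ of $p(t)$ with
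$$\|\hat p\|_2\le\sum_r|p_r|\,(t^2+2d/n)^{r/2}.$$
A constant polynomial needs no signs.

Use $\lfloor j/4\rfloor$ signs for $\hat E$ and $\lfloor k/4\rfloor$ for $\hat O$. For small $\eta$, the quantity $2d/n$ is then at most $R'^2$ and $R^2$, respectively. By (6),
$$|w_0(t)|,\ \ E(t),\ \ \|\hat O\|_2\ \le\ u^{C\eta(1+t^2/R^2)}.\tag{7}$$
Next, $j_*k_*R'\le32L^2\sqrt Z$ and $j_*\ln Z\le L$. Therefore
$$\sum_{r\le\eta j_*}\frac{(Cj_*k_*R')^r}{(r!)^2}\le Z^{\eta j_*/2}\,\eta^{-2\eta j_*}\sum_r\frac{(C\eta^2L^2)^r}{(r!)^2}\le m^{C\sqrt\eta}.$$
With (5), this gives
$$\|\hat E\|_2\le m^{C\sqrt\eta\,(1+t^2/R'^2)}.\tag{8}$$

*Step 3: cutting off large margins.* Take $\lfloor k/4\rfloor$ fresh signs. Let $I_-,I_0,I_+$ indicate that their mean is below, inside or above $[-R/2,R/2]$. If $R=1$, set $I_0=1$ and $I_\pm=0$ instead. Let $a_-(t),a_0(t),a_+(t)$ be the expectations. The function $a_0$ is even, and $a_+(t)=a_-(-t)$. By Hoeffding's inequality,
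$$a_0(t)\ \text{ for }|t|>R,\quad\text{and}\quad a_-(t)\ \text{ for }t\ge0,\quad\text{are at most }u^{-12(1+t^2/R^2)}.\tag{9}$$
Define $I'_-,I'_0,I'_+$ and $a'_-,a'_0,a'_+$ in the same way from $R'$ and $\lfloor j/4\rfloor$ further signs. They satisfy (9) with $(m,R')$ in place of $(u,R)$.

The final weight is
$$w=1+Wa'_-+a'_0\,w_1,\qquad\text{where } w_1=a_0w_0+2a_-E .$$
By (7) and (9), $|a_0w_0|\le\frac14$ for $|t|>R$, and $2a_-E\le\frac14$ for $t\ge0$. Step 1 then shows that $w_1\ge-\frac14$ on $[0,1]$, that $t\,w_1(t)\le\frac54$ on $[\gamma,1]$, and that $w_1\ge\frac34W$ on $[-1,0]$. By (5) and (9), $Wa'_-\le1$ for $t\ge0$. Hence
$$w\ge0\text{ on }[-1,1],\qquad w\ge W/2\text{ on }[-1,0],\qquad t\,w(t)\le4\text{ on }[\gamma,1].\tag{10}$$

Because $a_-+a_0+a_+=1$, the even part of $w_1$ is exactly $E$. It therefore does not involve the $k$-view cutoff. So $w^{\rm ev}(t)$ and $w^{\rm od}(t)$ have the unbiased estimates
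$$\phi^{\rm ev}=1+\tfrac W2(I'_-+I'_+)+I'_0\hat E,$$
$$\phi^{\rm od}=\tfrac W2(I'_--I'_+)+I'_0\big(I_0\hat O+(I_--I_+)\hat E\big).$$
Here $\hat E$ and $\hat O$ may share their signs. The two estimates use at most $j-1$ and $k-1$ signs, respectively. For small $\eta$, (7)–(9) give, at every $t\in[-1,1]$,
$$\mathbb E(\phi^{\rm ev})^2\le\sqrt m,\qquad\mathbb E(\phi^{\rm od})^2\le\sqrt u .$$

*Step 4: the learner.* Start from $\mathbf Q_1=\mathbf P$ and run $u$ rounds. In round $s$, write $f_s$ and $M_s$ for the vote and margin of $\mathbf Q_s$. The gain of $(v,h)$ is
$$\mathbb E\big[w(M_s)\,y\,h(x^v)\big]=\mathbb E\big[w^{\rm od}(f_s)\,h(x^v)\big]+\mathbb E\big[w^{\rm ev}(f_s)\,y\,h(x^v)\big].$$
On a given example, voters drawn independently from $\mathbf Q_s$ provide independent signs with mean $f_s(\mathbf x)$. We estimate the two terms as follows.

- Take a fresh unlabeled example. Compute $\phi^{\rm od}$ and read one more view $\hat v$, chosen uniformly. The estimate is $V\mathbf 1[v=\hat v]\,\phi^{\rm od}h(x^v)$.
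- With probability $m/(2u)$, take a fresh labeled example and a fresh $\hat v$. The estimate is then $(2u/m)V\mathbf 1[v=\hat v]\,\phi^{\rm ev}y\,h(x^v)$. Otherwise it is $0$.

Their sum $\hat g_s$ is unbiased, respects the limits on views, and satisfies $\mathbb E\|\hat g_s\|_\infty^2\le6V^2u/\sqrt m$. Update $\mathbf Q_{s+1}\propto\mathbf Q_se^{\tau\hat g_s}$, and output a uniformly chosen iterate $\mathbf Q$.

With the best step size $\tau$, (A5) gives, for $M=M_{\mathbf Q}$ and in expectation over the run,
$$\mathbb E\big[w(M)(\gamma-M)\big]\le\mathbb E\big[w(M)(M_{\mathbf Q^*}-M)\big]\le\sqrt{12KV^2}\;m^{-1/4}\le1 .$$
By (10), the left side is at least $\frac{\gamma W}2\Pr[M\le0]-4$. So the expected risk is at most $10/(\gamma W)$. By (4) this is at most $Ce^{-c\omega}$ when $j_*k_*\gamma\ge1$. Otherwise $\omega\le2$ and that bound is trivial.

Finally, the run requests more than $m$ labeled examples with probability at most $e^{-m/6}$. In that event it stops and outputs $\mathbf P$. ∎

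### 3.5 Specialization to Particular Criteria

#### 3.5.1 Pairwise Criteria

For $(j,k)=(1,1)$, problem (2) gives $w=1$, and our criterion is the Gibbs risk up to an affine change. For $(1,2)$ it gives $w(t)=4(1-t)$. The criterion is then equivalent to $\frac14\mathbb E(1-M_{\mathbf Q})^2$. This is the Gibbs risk minus half the expected disagreement, which is the expected joint error of Goyal et al. (2016).

**Corollary 1.** *Every method based on labeled statistics of pairs of views has worst-case risk at least $\frac12-C\gamma$ over distributions of margin $\gamma$. The most accurate single voter always has risk at most $\frac12-\frac\gamma2$.*

*Proof.* The first claim is Theorem 1(i) with $j=k=2$. For the second, the average risk of a voter drawn from $\mathbf Q^*$ is at most $(1-\gamma)/2$. ∎

#### 3.5.2 The Order of Diversity Required

Below, a condition written with $\gtrsim$ is sufficient with one universal constant, and necessary in the worst case with another.

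**Corollary 2.** *From an exact profile, risk $\varepsilon\le1/4$ is attainable if and only if*
$$k\ \gtrsim\ \frac1\gamma\min\Big\{\ln\frac1\varepsilon,\ \frac1j\ln^2\frac1\varepsilon\Big\}.$$

*Proof.* By Theorem 1, the condition is $\sqrt{jk\gamma}+k\gamma\gtrsim\ln(1/\varepsilon)$. ∎

#### 3.5.3 Labeled versus Unlabeled Examples

**Corollary 3.** *For $u\ge m\ge(VK)^C$ and $V\ge Ck/\gamma^2$, expected risk $1/4$ is attainable if and only if $j_*k_*\gtrsim1/\gamma$. In particular:*

- *(a) With one view per labeled example, the condition is $k\gtrsim1/\gamma$ and $\ln u\gtrsim1/(k\gamma^2)$. Polynomially many labels then suffice.*
- *(b) For every $j$, it is necessary that $k\min\{k,\ln u\}\ge c/(\gamma\ln m)^2$.*
- *(c) If $\ln u\ge k$ and $jk\ge C/\gamma$, the condition is $\ln m\gtrsim\ln(e\gamma k^3/j)/(k\gamma)$.*

*Proof.* The threshold follows from Theorem 2, padding the hard problem with constant views of prior weight zero. Item (a) uses $j_*=1$, and item (b) uses $j_*\le\ln m$.

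For (c), we have $k_*=k$. Put $s=k\gamma L$ and $X=\gamma k^3/j\ge1$. The threshold reads $s\gtrsim\ln(eX/s)$, which is equivalent to $s\gtrsim\ln(eX)$. This is the stated condition when $L=\ln m$. When $L=k$, we have $j_*=j$ and both conditions hold. ∎

By (a) and (b), when labels are polynomially many, extra views on the labeled examples improve the attainable margin by at most a logarithmic factor.

## 4 Discussion on Related Work

**Accuracy and diversity.** The C-bound (Lacasse et al., 2006; Germain et al., 2015), the tandem bound (Masegosa et al., 2020) and their multiview versions (Goyal et al., 2016, 2018; Hennequin et al., 2024) use statistics of order two. Kuncheva and Whitaker (2003) found empirically that the usual diversity measures predict ensemble accuracy poorly. Wood et al. (2023) obtain exact bias–variance–diversity decompositions for many losses, with label-dependent effects for the zero-one loss. These works analyze particular quantities, whereas Theorem 1 covers all quantities of given orders.

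**Complete unlabeled data.** That single-voter accuracies and the full unlabeled law determine a threshold function goes back to Chow (1961). Balsubramani and Freund (2015) use this information for ensembles. Patrini et al. (2016) exploit the fact that the even part of a loss needs no labels. This is the case $(j,k)=(1,V)$. Corollary 2 shows that order $\ln(1/\varepsilon)/\gamma$ is enough, whatever $V$, and that this is optimal.

**Partially observed examples.** Reading few attributes per example is the model of Ben-David and Dichterman (1998). Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) and Hazan and Koren (2012) gave regression algorithms in it, and our gain estimates follow their sampling idea. Bullins, Hazan and Koren (2016) proved limits on the attainable precision. *Learning with Erasures* (2026) studies margin halfspaces when coordinates are erased at random, which puts no hard cap on the order.

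**Moment matching.** The closest lower bound is that of Dagan and Feldman (2020), who match labeled moments up to order about $\gamma^{-2/5}$. We borrow their layout of two blocks of biased bits. Their blocks are independent given the label, so unlabeled cross moments reveal the odd moments of each block. Separating $j$ from $k$ led us to dependent blocks.

On the diagonal $j=k$, our threshold is the familiar square-root effect of Chebyshev polynomials (Linial and Nisan, 1990; Klivans and Servedio, 2008). Our contribution is the trade-off between labeled and unlabeled information. To our knowledge, neither the product law nor its finite-sample form was known.

**Techniques.** For the linear coefficient, Lemma 1 interpolates between Bernstein's lower bound for approximating $|t|$, at $j=1$, and Markov's inequality, at $j=k$. The space $\mathcal P_{j,k}$ is a Müntz space, and the alternation argument in Lemma 2 is classical (Karlin and Studden, 1966; Borwein and Erdélyi, 1995). Lemma 3 follows an argument of Austrin and Håstad (2011). Duality combined with complex-analytic bounds appears in population recovery (Polyanskiy, Suresh and Wu, 2017). Weighting examples by their margin is the principle of boosting.

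## 5 Conclusion and Future Work

Accuracy of order $j$ and diversity of order $k$ suffice to combine views of margin $\gamma$ exactly when $jk\gtrsim1/\gamma$. With finite samples the same holds for the effective orders $j_*$ and $k_*$. Beyond the threshold the risk decays exponentially, and we determined the exponent up to constant factors.

Three questions remain. Our guarantees assume that the margin holds almost surely, and we do not know the trade-off when it fails on a constant fraction of examples. Our lower bounds use order $k/\gamma^2$ views, or that many voters in two views, and smaller ensembles may need lower orders. Finally, we have not optimized the constants in the exponents or the polynomial floor $m\ge(VK)^C$.

## Appendix—Mathematical Tools

**(A1) Polynomial inequalities** (Rivlin, 1990; Borwein and Erdélyi, 1995). Let $p$ have degree at most $n$, with $|p|\le1$ on $[-1,1]$. Then:

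- $|p_r|\le n^r/r!$ (V. Markov);
- $|p'(t)|\le n/\sqrt{1-t^2}$ on $(-1,1)$ (Bernstein);
- $|p(t)|\le(2|t|)^n$ for real $|t|\ge1$ (Chebyshev);
- $|p(z)|\le\exp\big(n\sqrt{2\operatorname{dist}(z,[-1,1])}\big)$ for complex $z$ (Bernstein–Walsh).

**(A2) Descartes' rule.** The number of positive zeros of a nonzero real polynomial, with multiplicity, is at most the number of sign changes among its nonzero coefficients.

**(A3) Maximum principles** (Ransford, 1995). A bounded analytic function on a half-plane, continuous up to the boundary, is bounded by its supremum on the boundary. Also, there is a universal $\alpha\in(0,1)$ with the following property. If a polynomial has modulus at most $H\ge1$ on $|z|\le4\delta$ and at most $1$ on $[\delta,2\delta]$, then its modulus is at most $H^{1-\alpha}$ on $[0,\delta]$. This is the two-constants theorem in the slit disc.

**(A4) Independent signs.** The average of $n$ independent signs exceeds its mean by $d$ or more with probability at most $e^{-nd^2/2}$ (Hoeffding). If each sign has mean in $[-\frac12,\frac12]$, every polynomial $q$ of degree at most $k$ in them satisfies $\|q\|_2\le C^k\|q\|_1$ (O'Donnell, 2014, Chapter 10).

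**(A5) Exponential weights** (Cesa-Bianchi and Lugosi, 2006). If $\mathbf Q_1=\mathbf P$ and $\mathbf Q_{s+1}\propto\mathbf Q_se^{\tau g_s}$ with $\tau>0$, then for every $\mathbf Q^*$,
$$\sum_s\big(\mathbb E_{\mathbf Q^*}g_s-\mathbb E_{\mathbf Q_s}g_s\big)\le\frac{\mathrm{KL}(\mathbf Q^*\|\mathbf P)}\tau+\frac\tau2\sum_s\|g_s\|_\infty^2 .$$

## References

- Austrin, Håstad. Randomly supported independence and resistance. *SIAM J. Comput.*, 2011.
- Balsubramani, Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.
- Ben-David, Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.
- Borwein, Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Bullins, Hazan, Koren. The limits of learning with missing data. *NIPS*, 2016.
- Cesa-Bianchi, Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- Cesa-Bianchi, Shalev-Shwartz, Shamir. Efficient learning with partially observed attributes. *ICML*, 2010.
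- Chow. On the characterization of threshold functions. *SWCT*, 1961.
- Dagan, Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Germain, Lacasse, Laviolette, Marchand, Roy. Risk bounds for the majority vote. *JMLR*, 2015.
- Goyal, Morvant, Germain, Amini. PAC-Bayesian analysis for a two-step hierarchical multiview learning approach. arXiv:1606.07240, 2016.
- Goyal, Morvant, Germain, Amini. Multiview boosting by controlling the diversity and the accuracy of view-specific voters. arXiv:1808.05784, 2018.
- Hazan, Koren. Linear regression with limited observation. *ICML*, 2012.
- Hennequin, Zitouni, Benabdeslem, Elghazel, Gaci. Multi-view majority vote learning algorithms. arXiv:2411.06276, 2024.
- Karlin, Studden. *Tchebycheff Systems*. Interscience, 1966.
- Klivans, Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
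- Kuncheva, Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. *Machine Learning*, 2003.
- Lacasse, Laviolette, Marchand, Germain, Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.
- *Learning with Erasures*. arXiv:2612.39885, 2026.
- Linial, Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- Masegosa, Lorenzen, Igel, Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.
- O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- Patrini, Nielsen, Nock, Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
- Polyanskiy, Suresh, Wu. Sample complexity of population recovery. *COLT*, 2017.
- Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- Rivlin. *Chebyshev Polynomials*. Wiley, 1990.
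- Wood, Mu, Webb, Reeve, Luján, Brown. A unified theory of diversity in ensemble learning. *JMLR*, 2023.
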